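# How Small Can the Recall Bound Be? Constant-Degree Navigation Graphs for Approximate Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The query-time guarantee of the Hierarchical ε-Net Navigation Graph (HENN) is proportional to the degree of its navigation graphs and to their *Recall Bound* $\rho_\delta$. This is the rank that greedy search from a random node attains with probability $\delta$, for every query. We ask how small $\rho_\delta$ can be made when the data are arbitrary and the sparse graph is the best possible.

We show that, in fixed dimension $d$ and for queries without distance ties, the answer is $n^{1-\Theta(1/d)}$. For every fixed $\delta<1$, every set of $n$ points in $\mathbb R^d$ has a graph of out-degree $O(d^3\log d)$ with $\rho_\delta\le n^{1-1/(2d+2)+o(1)}$. No assumption on spread or distribution is needed. In contrast, constant degree can force $\rho_1=\Omega(n)$. Conversely, for $d\ge8$ there are point sets on which every graph of out-degree $\Delta$ has $\rho_\delta\ge n^{1-4/(d-3)}/\Delta^2$. For $\delta>1/2$, a polynomial lower bound holds already in $\mathbb R^3$. Our graphs reach their target rank with a number of distance evaluations that is optimal, up to a constant factor, among all comparison-based methods.

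## 1 Introduction

Graph-based methods for Approximate Nearest Neighbor (ANN) search store a few out-neighbors for each data point and answer a query by walking greedily toward it. HNSW [15] stacks such graphs over random samples of the data. HENN, proposed by Dehghankar and Asudeh [7], stacks them over ε-nets and allows any navigation graph inside a layer.

The query time stated for HENN is $O(d\cdot d^*\cdot\rho_\delta\cdot\log^2n)$, where $d^*$ is the degree of the navigation graphs and $\rho_\delta$ is their Recall Bound. The authors observe small values of $\rho_{0.9}$ experimentally. Since the graph can be chosen freely, the worst-case strength of this guarantee depends on a question about point sets: *how small a Recall Bound can a sparse graph always achieve?*

For $\delta=1$ there is a simple obstacle. Take $n-1$ equally spaced points on a circle, together with its center. If the center has $\Delta$ out-neighbors, they miss a long arc. Some query then makes the center a local minimum of rank $\Omega(n/\Delta)$.

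For $\delta<1$ this obstacle disappears, since a few starting nodes may fail. However, existing theory does not supply a good graph. Its guarantees concern distance ratios, queries that belong to the dataset, or random data (see Appendix A). A small distance ratio, in particular, puts no bound on the rank.

This paper determines the worst-case Recall Bound of sparse graphs to be $\mathbf{n^{1-\Theta(1/d)}}$. For the upper bound, we show that every point set has a constant-degree graph on which, for every query, most greedy walks last for polynomially many steps. We then add one random edge per node, so that each step also examines a fresh sample of the data. To our knowledge, no $o(n)$ bound was previously known for constant degree.

As a second contribution, we prove **lower bounds that hold for every graph**. They show that the saving in the exponent is at most $O(1/d)$. They also show that the product of the maximum degree and $\rho_{0.9}$ can be forced to be $\Omega(\sqrt n)$ in $\mathbb R^3$.

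### 1.1 Paper Organization

Section 2 gives the definitions and the construction. Section 3 states the bounds on the Recall Bound and on running time. Section 4 discusses advantages and limitations. The Appendix contains related work, the standard tools we use, and all proofs.

## 2 Navigation Graphs with Long Descents

**Data Model.** Let $X$ be a set of $n\ge4$ points in $\mathbb R^d$, $d\ge2$, with the Euclidean distance. Logarithms are binary, and $O_d(\cdot)$ hides constants depending only on $d$.

A query $q\in\mathbb R^d$ is *generic* if its distances to the points of $X$ are distinct. The *rank* of a point is its position in the order of increasing distance from $q$. We consider generic queries throughout. This covers all queries if ties are broken lexicographically by coordinates, because that rule amounts to replacing $q$ by $q-(t,t^2,\dots,t^d)$ for a small $t>0$.

Fix a set $F$ containing one generic query for each possible order. The $\binom n2$ bisectors cut $\mathbb R^d$ into at most $n^{2d}$ cells, so $|F|\le n^{2d}$.

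**Problem setting.** A *navigation graph* is a directed graph on $X$. Its *degree* is its maximum out-degree. Greedy search moves to the out-neighbor closest to $q$ if that neighbor is closer than the current node, and otherwise stops.

**Definition 1 (Recall Bound [7]).** $\rho_\delta(\mathcal G)$ is the least $k$ such that, for every generic query, greedy search on $\mathcal G$ from a uniformly random node stops at rank at most $k$ with probability at least $\delta$.

For the rest of this section, fix an integer $L\ge1$ and a real $0<\eta\le1/2$.

**Definition 2 (Short Nodes).** A node of a graph is *short* for $q$ if greedy search from it stops after fewer than $L$ moves.

### 2.1 Graph Construction

The construction has three steps:

1. Split $X$ at random into a logarithmic number of parts.
2. On each part, build a *descent graph*, in which few nodes are short for any query.
3. Give each node one more edge, to a random node of its own part.

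The work lies in Step 2. We first handle a fixed distribution of queries, giving up an $\eta$ fraction of them. The next lemma provides a small list of ways to do so.

**Lemma 1.** *There are $h=O(d^2\log d)$ and $c=c(d)$ with the following property. For every finitely supported probability measure $\mu$ on $\mathbb R^d$, there are a set $W\subset\mathbb R^d$ and a nonempty family $\mathcal Q$ of subsets of $\mathbb R^d$, both of size at most $\eta^{-c}$, such that:*

- *(a) each $Q\in\mathcal Q$ is a union of at most $h$ convex sets, and $\mu(Q)\ge1-\eta$;*
- *(b) every compact convex set that meets all members of $\mathcal Q$ contains a point of $W$.*

*Proof sketch.* We adapt the weak ε-net construction of Mustafa and Ray [17]. See Appendix C.1. ∎

For $S\subseteq X$ and $Q\in\mathcal Q$, define the *peeling* $S=S_Q^0\supseteq S_Q^1\supseteq\cdots$ as follows. To obtain $S_Q^{i+1}$, delete from $S_Q^i$ every point that is the nearest neighbor in $S_Q^i$ of some generic query in $Q$. One peeling may exhaust $S$ immediately, but the peelings for all $Q\in\mathcal Q$ cannot all be fast.

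**Lemma 2.** *For every $S\subseteq X$, all but at most $|W|\,(|\mathcal Q|L)^{d+1}$ points of $S$ belong to $\bigcup_{Q\in\mathcal Q}S_Q^L$.*

*Proof sketch.* Each exceptional point is determined by one point of $W$ and $d+1$ of its peeling layers. See Appendix C.2. ∎

Set
$$M=\lceil\eta^{-c}(\eta^{-c}L)^{d+1}\rceil,\qquad b=\lceil2M/\eta\rceil,\qquad N_0=2M+2\eta^{-c}b .$$

**Lemma 3.** *Let $P\subseteq X$ with $|P|\ge N_0$, and let $\mu$ be a distribution on $F$. Some $b$ points of $P$ carry a graph of degree at most $h(d+1)$ in which the expected fraction of short nodes, for $q\sim\mu$, is at most $2\eta$.*

*Proof sketch.* By Helly's theorem, a point that survives a peeling step needs only $d+1$ out-neighbors for each convex piece of $Q$. See Appendix C.3. ∎

**Lemma 4 (Descent Graphs).** *Every $Z\subseteq X$ carries a graph of degree at most $h(d+1)$ with the following property. For every generic $q$ and every $j$, at most $4\eta j+E$ of the $j$ points of $Z$ nearest to $q$ are short, where*
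$$E=L\,n^{d/(d+1)}\,(\eta^{-1}\log n)^{O_d(1)}.$$

*Proof sketch.* We apply Lemma 3 repeatedly, reweighting the queries, inside each class of a simplicial partition. See Appendix C.4. ∎

### 2.2 Query Answering

Queries use unmodified greedy search. The added random edges are called *links*. A walk that lasts long examines many links, so the only danger is that a link leads to a short node.

**Lemma 5.** *Add to the graph of Lemma 4 an independent uniformly random link from each node of $Z$, and start at a uniformly random node. For a fixed generic $q$ and an integer $\kappa\ge1$, the probability that greedy search does not reach one of the $\kappa$ nearest points of $Z$ within $L$ moves is at most*
$$e^{-\kappa L/|Z|}+4\eta(1+\ln n)+E/\kappa .$$

*Proof sketch.* The walk starts at, or follows a link to, the point of rank $r$ with probability at most $1/r$. See Appendix C.5. ∎

## 3 Theoretical Analysis

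### 3.1 Recall Bound

Let $\Delta_d=h(d+1)+1=O(d^3\log d)$. Our main result is the following.

**Theorem 6.** *There is a constant $C_d$ with the following property. Let $X\subset\mathbb R^d$ have $n$ points, let $0<\delta<1$, put $\varphi=1-\delta$, and let $k$ be an integer with*
$$n^{1-\frac1{2d+2}}\,(\varphi^{-1}\log n)^{C_d}\le k\le n .$$
*Then $X$ has a navigation graph of degree at most $\Delta_d$ with $\rho_\delta\le k$. Moreover, for every generic query, greedy search reaches rank at most $k$ within $\lceil(4n/k)\ln(6/\varphi)\rceil$ moves from at least $\delta n$ starting nodes.*

*Proof sketch.* Lemma 5 handles one query. Independence of the parts permits a union bound over $F$. See Appendix C.6. ∎

**Note:** The degree does not depend on $n$, $k$ or $\delta$.

The saving in the exponent is optimal up to a constant factor.

**Theorem 7.** *Fix $d\ge8$ and $0<\delta\le1$. For all large $n$, there is a set of $n$ points in $\mathbb R^d$ on which, for every $\Delta\ge1$, every navigation graph of degree at most $\Delta$ has*
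$$\rho_\delta\ge n^{1-\frac4{d-3}}/\Delta^2 .$$

*Proof sketch.* In any sparse graph on Gaussian points, some linear function has only short descending paths. We hide the nearest points in two further dimensions. See Appendix C.7. ∎

**Corollary 1.** *Fix $d\ge8$ and $0<\delta<1$. For $\Delta_d\le\Delta\le n^{o(1)}$,*
$$n^{1-\frac4{d-3}-o(1)}\ \le\ \max_{X\subset\mathbb R^d,\ |X|=n}\ \ \min_{\deg\mathcal G\le\Delta}\ \rho_\delta(\mathcal G)\ \le\ n^{1-\frac1{2d+2}+o(1)} .$$

For the value $\delta=0.9$ used in [7], three dimensions suffice for a polynomial lower bound.

**Theorem 8.** *For all $n$ and $\Delta\ge1$, there is a set of $n$ points in $\mathbb R^3$ on which every navigation graph of degree at most $\Delta$ has $(\Delta+1)\rho_\delta\ge\sqrt n/2$ for all $\delta>1/2$.*

*Proof sketch.* We place clusters on two skew lines. Each pair of clusters on different lines must meet a common closed out-neighborhood. See Appendix C.8. ∎

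### 3.2 Running Time

For fixed $d$ and $\delta$, the graph of Theorem 6 reaches rank $k$ after $O(n/k)$ distance evaluations. No hierarchy or beam width improves on this in the worst case.

Call an algorithm *comparison-based* if it accesses the query only by asking which of two data points is closer to it. It may be randomized and may preprocess $X$ arbitrarily. It *touches* a point by using it in a comparison or returning it.

**Theorem 9.** *For all $k\le n$, there is a set of $n$ points in the plane with the following property. Suppose that, for every generic query, a comparison-based algorithm has a point of rank at most $k$ among its first $t$ touched points with probability at least $\delta$. Then $t\ge\delta\lfloor n/k\rfloor$.*

*Proof sketch.* We give a planar nearest-neighbor version of a three-dimensional construction of Kane, Lovett, Moran and Zhang [13]. See Appendix C.9. ∎

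**Note:** In [7], $d^*$ is described as an average degree. Planar Delaunay graphs have average degree below 6 and $\rho_1=1$, yet Theorem 9 with $k=1$ forces linear query time. The query-time bound therefore cannot hold with the average degree, which is why we use the maximum.

## 4 Advantages and Limitations

Theorem 6 holds for **every point set and all generic queries simultaneously**. It uses a single layer, no auxiliary points, and the standard search rule. The lower bounds hold for **every graph**, however it is computed.

The construction is meant to establish what is possible, and we do not propose it as a practical index. It enumerates up to $n^{2d}$ query orders, its logarithmic factors are large, and it uses directed edges. The lower bounds concern worst-case data and queries, so they are consistent with the small Recall Bounds measured in [7].

We determine the **order of the saving in the exponent**, but its leading constant is only known to lie between $1/2$ and $4$. Theorem 7 also weakens when the degree is polynomial in $n$. For $\delta<1$, we have no polynomial lower bound on $\rho_\delta$ in the plane.

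## 5 Conclusion

The best worst-case Recall Bound of a sparse navigation graph in $\mathbb R^d$ is $n^{1-\Theta(1/d)}$. Allowing a small fraction of starting nodes to fail improves the attainable rank by a polynomial factor. A constant or polylogarithmic Recall Bound at low degree, however, requires assumptions on the data or the queries in every dimension from three onward.

# Appendix

## A Related Work

**Rank guarantees.** The Recall Bound was introduced in [7]. Rank approximation by random sampling goes back at least to [18], and our links let a memoryless greedy walk carry out such sampling. The closest graph result we know is due to Lu [14], who proves sharp degree thresholds and bounds the rank at which greedy search stops. That work concerns random data on a sphere of growing dimension, and most queries rather than all.

**Distance guarantees and navigability.** Graph search approximates the nearest distance in low dimension [2, 9, 12], which does not control rank. Navigable and almost navigable graphs [3, 8] are designed for queries that belong to $X$. For those queries, Conroy et al. [5] obtain out-degree two and $O(d\log n)$ steps with a variant of greedy search. Theorem 9 rules out such a step bound for exact search with arbitrary queries.

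**Lower bounds.** Indyk and Xu [12] give instances on which particular implementations empirically take linear time. Daliri et al. [6] prove a linear lower bound for graph-based search, including hierarchies, in high dimension, and a weaker one in dimension $O(\log n)$. Our bounds concern rank and hold in fixed dimension.

**Techniques.** Lemma 1 follows the weak-net constructions of [17, 11], with the duality argument of Alon and Kleitman [1]. Its rounding of halfspaces to a small family is in the spirit of the containers of [4]. The labeling in Lemma 2 is modeled on the pigeonhole proof of the Erdős–Szekeres theorem. The skew lines in Theorem 8 are the classical example of a quadratic Delaunay graph. The idea of making comparisons uninformative in Theorem 9 comes from [13].

## B Background

Besides the theorems of Helly and Carathéodory, we use the following results.

**Nets and samples** (see [10]). Consider a range space of VC-dimension $v$ with a finitely supported probability measure, and let $0<\alpha\le1/2$. Some $O((v/\alpha)\log(1/\alpha))$ points of the support meet every range of measure at least $\alpha$. Some multiset of support points, of a size depending only on $v$ and $\alpha$, estimates the measure of every range to within $\alpha$. Halfspaces in $\mathbb R^d$ have VC-dimension $d+1$, and Boolean combinations of $O_d(1)$ of them have VC-dimension $O_d(1)$.

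**Centerpoints.** For every finite multiset in $\mathbb R^d$ there is a point such that each halfspace containing it contains at least a $1/(d+1)$ fraction of the multiset.

**Partition theorem** [16]. Let $D\ge2$ and $2\le s<N$. Any $N$ points in $\mathbb R^D$ can be partitioned into classes of size between $s$ and $2s$ such that, for every hyperplane, only $O_D((N/s)^{1-1/D})$ classes have points strictly on both sides of it.

## C Proofs

### C.1 Proof of Lemma 1

Put $\alpha=1/(2d+2)$. Let $h=O(d^2\log d)$ bound the size of $\alpha$-nets in VC-dimension $d+1$. A *cell* is a convex set of the form
$$\{q:\ v_1(q)\ge0,\ \dots,\ v_j(q)\ge0,\ \textstyle\sum_iv_i(q)>0\},$$
where $v_1,\dots,v_j$ are affine functions and $j\le d+1$. Let $Y$ be an $\eta$-net, with respect to $\mu$, for complements of unions of at most $h$ cells. We may take $|Y|=O_d(\eta^{-2})$.

**The family $\mathcal Q$.** Identify affine functions with $\mathbb R^{d+1}$. Consider the arrangement of the hyperplanes $\{g:g(y)=0\}$, $y\in Y$, together with the coordinate hyperplanes. Let $V$ contain one nonzero vector from each ray of this arrangement, so $|V|\le2(|Y|+d+1)^d$.

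Let $\mathcal Q$ consist of those unions of at most $h$ cells, defined by functions in $V$, that contain $Y$. Property (a) follows from the choice of $Y$.

Every open halfspace $H=\{g>0\}$ contains a cell, defined by functions in $V$, that contains $H\cap Y$. Indeed, the closure of the face of $g$ in the arrangement is a pointed cone. So $g$ is a positive combination of at most $d+1$ vectors $v_i\in V$ from that closure, and their cell lies in $H$. If $y\in H\cap Y$, then all $v_i(y)$ are nonnegative and not all are zero, so $y$ lies in the cell.

**The set $W$.** Let $s=O_d(1)$ be the sample size that estimates halfspaces to within $\alpha$. Let $W$ contain one centerpoint of each multiset of $s$ points of $Y$. Both $|W|$ and $|\mathcal Q|$ are at most $\eta^{-c}$ for a suitable $c(d)$.

**Property (b).** Let $K$ be a nonempty compact convex set disjoint from $W$. For any distribution $\nu$ on $Y$, take a sample that estimates it to within $\alpha$, and let $w\in W$ be its centerpoint. Some open halfspace $H$ contains $w$ and misses $K$, and
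$$\nu(H)\ge\frac1{d+1}-\alpha=\alpha .$$

There are finitely many traces of halfspaces on $Y$. The minimax theorem therefore gives a distribution on finitely many open halfspaces missing $K$ that covers each $y\in Y$ with probability at least $\alpha$. The ranges $\{g:g(y)>0\}$ have VC-dimension at most $d+1$, so at most $h$ of these halfspaces cover $Y$.

Replacing each of them by its cell gives a member of $\mathcal Q$ disjoint from $K$. This proves (b). Taking $K$ to be a point outside $W$ shows that $\mathcal Q$ is nonempty. ∎

### C.2 Proof of Lemma 2

Let $x\in S$ lie in no $S_Q^L$. For each $Q\in\mathcal Q$, there are $\ell_Q\in\{0,\dots,L-1\}$ and a generic $q_Q\in Q$ whose nearest neighbor in $S_Q^{\ell_Q}$ is $x$.

The convex hull of the points $q_Q$ meets every member of $\mathcal Q$, so it contains some $w\in W$. By Carathéodory's theorem, $w\in\operatorname{conv}\{q_{Q_0},\dots,q_{Q_d}\}$ for some $Q_0,\dots,Q_d$. Give $x$ the label
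$$\big(w,\ (Q_0,\ell_{Q_0}),\dots,(Q_d,\ell_{Q_d})\big).$$

Suppose that $x'\ne x$ receives the same label. Then $x'\in S_{Q_i}^{\ell_{Q_i}}$ for each $i$, so each of the queries $q_{Q_i}$ chosen for $x$ is strictly closer to $x$ than to $x'$. The queries with this property form an open halfspace, so $w$ is strictly closer to $x$ than to $x'$. Exchanging $x$ and $x'$ gives the opposite conclusion.

The labels are therefore distinct, and there are at most $|W|(|\mathcal Q|L)^{d+1}$ of them. ∎

### C.3 Proof of Lemma 3

Apply Lemma 1 to $\mu$. Every $Q\in\mathcal Q$ contains a generic query, since $\mu(Q)>0$.

**Nodes.** Choose a uniformly random $S\subset P$ of size $2M-1$, and a uniformly random $x\in P\setminus S$. Given $S\cup\{x\}$, the point $x$ is uniform in that set. By Lemma 2, with probability at least $1/2$ some $Q\in\mathcal Q$ satisfies
$$x\in(S\cup\{x\})_Q^L. \tag{1}$$
We can thus fix $S$ and $Q$ so that (1) holds for at least $(|P|-|S|)/(2|\mathcal Q|)\ge b$ points $x\in P\setminus S$. Choose $b-|S|$ of them and call them *entries*. The nodes of the graph are $S$ and the entries.

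An entry $x$ is not deleted in the first $L$ steps of peeling $S\cup\{x\}$. During those steps it is never the nearest neighbor of a generic query in $Q$, so it does not affect which points are deleted. By induction,
$$(S\cup\{x\})_Q^i=S_Q^i\cup\{x\}\qquad(0\le i\le L).$$

Give each entry level $L$, and give $x\in S$ the level $\max\{i\le L:x\in S_Q^i\}$. A node $x$ of level $\ell\ge1$ is then not the nearest point of $S_Q^{\ell-1}\cup\{x\}$ to any generic query in $Q$.

**Edges.** Let $x$ have level $\ell\ge1$. Let $C$ be one of the convex pieces of $Q$ that contains a generic query. The convex sets
$$C_y=\{q\in C:\|q-x\|<\|q-y\|\},\qquad y\in S_Q^{\ell-1}\setminus\{x\},$$
have empty intersection. Otherwise, moving a common point slightly toward a generic point of $C$ would give a generic common point, which the previous paragraph excludes.

By Helly's theorem, at most $d+1$ of these sets already have empty intersection. Add edges from $x$ to the corresponding points $y$. Doing so for each such $C$ gives degree at most $h(d+1)$.

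**Descent.** For a generic $q\in Q$, every node of positive level has a strictly closer out-neighbor. Every edge lowers the level by at most one. Hence no entry is short, and the fraction of short nodes is at most $|S|/b\le\eta$. Queries outside $Q$ have probability at most $\eta$. ∎

### C.4 Proof of Lemma 4

Put $E_0=N_0+b\log|F|$, so that $E_0\le L^{d+1}(\eta^{-1}\log n)^{O_d(1)}$. We first show that every $P\subseteq X$ carries a graph of degree at most $h(d+1)$ in which each generic query has at most
$$3\eta|P|+E_0 \tag{2}$$
short nodes.

Give each $q\in F$ weight 1. While at least $N_0$ points of $P$ remain, apply Lemma 3 to them, with $\mu$ proportional to the weights, and remove the resulting block of $b$ points. If $f_i(q)\in[0,1]$ is the fraction of nodes of the $i$th block that are short for $q$, multiply the weight of $q$ by $1+f_i(q)$.

Each round multiplies the total weight by at most $1+2\eta$. Since $2^f\le1+f$ on $[0,1]$, after all $m$ rounds every $q\in F$ satisfies
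$$2^{\sum_if_i(q)}\le|F|(1+2\eta)^m,\qquad\text{so}\qquad\sum_if_i(q)\le\log|F|+3\eta m .$$
Take the disjoint union of the blocks and leave the remaining points isolated. Since $bm\le|P|$, we obtain (2).

Now put $s=\lceil E_0/\eta\rceil$. If $|Z|\le s$, then $|Z|\le n^{d/(d+1)}s^{1/(d+1)}\le E$, and there is nothing to prove.

Otherwise, lift $Z$ to $\mathbb R^{d+1}$ by $x\mapsto(x,\|x\|^2)$ and apply the partition theorem. Build the graph above on each class. By (2), at most a $4\eta$ fraction of each class is short.

The $j$ nearest points to $q$ are strictly separated from the others by a hyperplane in the lifted space. Classes contained in these $j$ points contribute at most $4\eta j$ short nodes. Classes split by the hyperplane contain at most
$$2s\cdot O_d\big((|Z|/s)^{d/(d+1)}\big)=O_d\big(n^{d/(d+1)}s^{1/(d+1)}\big)\le E$$
points in total. ∎

### C.5 Proof of Lemma 5

Put $N=|Z|$ and assume $\kappa<N$. Ranks are taken in $Z$, and "short" refers to the descent graph without links.

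Let $z_0$ be the starting node. For $i\ge1$, let $z_i$ be the target of the link of the $i$th visited node. After the walk stops, extend this sequence with independent uniform points. No node is visited twice, so $z_0,z_1,\dots$ are independent and uniform. After processing its $i$th node, the walk is at least as close to $q$ as each of $z_0,\dots,z_i$.

Suppose the walk fails and makes at least $L$ moves. Then $z_1,\dots,z_L$ all have rank greater than $\kappa$. This has probability at most $e^{-\kappa L/N}$.

Suppose instead that it fails and stops after fewer than $L$ moves. Let $z_i$ be the last node it enters by a move outside the descent graph, with $i=0$ if there is none. From $z_i$ onward, the walk is exactly greedy search on the descent graph. Thus $z_i$ is short, has rank greater than $\kappa$, and is strictly closer than $z_0,\dots,z_{i-1}$.

For a fixed point $x$ of rank $r$, the probability that some $z_i$ equals $x$ and is strictly closer than all its predecessors is
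$$\sum_{i\ge0}\frac1N\Big(1-\frac rN\Big)^i=\frac1r .$$
Let $U(j)\le4\eta j+E$ count the short nodes of rank at most $j$. Since $\frac1r=\frac1N+\sum_{j=r}^{N-1}\frac1{j(j+1)}$, the sum of $1/r$ over short nodes of rank $r>\kappa$ is at most
$$\frac{U(N)}N+\sum_{j=\kappa+1}^{N-1}\frac{U(j)}{j(j+1)}\le4\eta(1+\ln n)+\frac E\kappa .$$
Adding the two failure probabilities proves the lemma. ∎

### C.6 Proof of Theorem 6

Set
$$T=\Big\lceil\frac{8\ln(2n^{2d})}{\varphi^2}\Big\rceil,\quad\kappa=\Big\lceil\frac k{2T}\Big\rceil,\quad L=\Big\lceil\frac{4n}k\ln\frac6\varphi\Big\rceil,\quad\eta=\frac\varphi{24(1+\ln n)} .$$

**Parts.** Assign the points independently and uniformly to $T$ parts. By Chernoff's bounds, a given part has more than $2n/T$ points with probability at most $e^{-n/(3T)}$. It has fewer than $k/(2T)$ of the $k$ nearest points of a given $q\in F$ with probability at most $e^{-k/(8T)}$.

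For large $C_d$, a union bound gives a partition in which none of these events occurs. Fix it. For every generic query, the $\kappa$ nearest points of each part then have rank at most $k$ in $X$.

**One query.** Build the graph of Lemma 5 on each part, with independent links. Its degree is at most $\Delta_d$. For each part $Z$ we have $\kappa/|Z|\ge k/(4n)$, so the first two terms in Lemma 5 are each at most $\varphi/6$. For large $C_d$, the third satisfies
$$\frac E\kappa\le\frac{n^{2-1/(d+1)}}{k^2}\,(\varphi^{-1}\log n)^{O_d(1)}\le\frac\varphi6 .$$

**All queries.** Fix $q\in F$. In each part, count the starting nodes from which the walk does not reach rank at most $k$ within $L$ moves. These $T$ counts are independent and lie in $[0,2n/T]$. Their sum has expectation at most $\varphi n/2$. By Hoeffding's inequality, it exceeds $\varphi n$ with probability at most
$$e^{-\varphi^2T/8}\le\frac1{2n^{2d}} .$$
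Hence some choice of links works for all $q\in F$, and therefore for all generic queries. ∎

### C.7 Proof of Theorem 7

Put $D=d-2$, $j=\lfloor D/2\rfloor$ and $\sigma=D-j+\frac12$. Then
$$\beta:=\frac1j+\frac{j+1}{j\sigma}<\frac{D+1}{j(D-j)}\le\frac4{D-1}=\frac4{d-3}. \tag{3}$$
Constants below may depend on $d$ and $\delta$.

**A set without flat simplices.** Let $m=\lfloor\delta n/2\rfloor$, and let $A$ consist of $n-m$ independent standard Gaussian points in $\mathbb R^D$. For distinct $a_0,\dots,a_j\in A$, let $\operatorname{vol}$ be the $j$-volume of the parallelepiped spanned by the vectors $a_i-a_{i-1}$.

The matrix of these vectors is distributed as a standard Gaussian $D\times j$ matrix times a fixed invertible matrix. By Gram–Schmidt, $\operatorname{vol}$ is a constant times a product of independent $\chi$ variables with $D,\dots,D-j+1$ degrees of freedom. Since $\sigma<D-j+1$, we have $\mathbb E[\operatorname{vol}^{-\sigma}]=O(1)$.

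By Markov's inequality and a union bound over at most $n^{j+1}$ tuples, with probability at least $3/4$ all tuples satisfy
$$\operatorname{vol}\ge v:=c_0\,n^{-(j+1)/\sigma}$$
for a small constant $c_0>0$. With high probability, all points also have norm at most $\log n$. Fix $A$ with both properties.

**Short descents.** Consider any graph of degree at most $\Delta$ on $A$. It has at most $n\Delta^j$ simple paths with $j$ edges. Let $u\in\mathbb R^D$ be standard Gaussian. Along one such path, the $j$ increments $u\cdot(a_i-a_{i-1})$ have joint density at most $(2\pi)^{-j/2}/v$. They all lie in $[-\tau,\tau]$ with probability at most $\tau^j/v$.

Take $\tau=(v/(2n))^{1/j}/\Delta$. With probability at least $1/2$, every such path has an increment of absolute value greater than $\tau$. With probability at least $3/4$, $\|u\|\le2\sqrt D$. So some $u$ has both properties and takes distinct values on $A$.

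These values lie in an interval of length $4\sqrt D\log n$. Therefore every path along which $u\cdot a$ decreases has at most
$$\ell=j\big(1+4\sqrt D\,\tau^{-1}\log n\big)=O(\Delta\,n^\beta\log n) \tag{4}$$
nodes.

**The point set.** Let $B$ be $m$ equally spaced points on the unit circle in $\mathbb R^2$. An *arc* is a nonempty set of fewer than $m/2$ consecutive points. For each arc $I$, fix $c_I\in\mathbb R^2$ such that the values $1-2c_I\cdot y$, $y\in B$, are distinct, negative on $I$, and positive elsewhere. For each strict order of $A$ induced by a linear function, fix one vector $u'$ inducing it. Set
$$X=\{(\lambda a,0):a\in A\}\cup\{(0,y):y\in B\}\subset\mathbb R^D\times\mathbb R^2 .$$

For $q=(-u',c_I)$, the quantity $\|q-x\|^2-\|q\|^2$ equals $2\lambda u'\cdot a+\lambda^2\|a\|^2$ on the first set and $1-2c_I\cdot y$ on the second. There are finitely many such queries. So one small $\lambda>0$ ensures that each is generic and ranks $I$ first, then $A$ in the order of $u'$, and then $B\setminus I$.

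**The bound.** Take any graph of degree at most $\Delta$ on $X$, and let $k=\rho_\delta$. If $k\ge m/2$, the claim holds for large $n$. Otherwise choose $u$ as in (4) for the subgraph induced on $A$, and let $u'$ represent its order. Let $I$ be a uniformly random arc of $k$ points.

From a start in $A$, the walk follows a $u$-decreasing path that does not depend on $I$, until it sees an out-neighbor in $I$. It can succeed only if one of the at most $\ell\Delta$ out-neighbors of this path lies in $I$. Each point of $B$ lies in $I$ with probability $k/m$, and the start lies in $B$ with probability at most $\delta/2$. Hence
$$\delta\le\frac\delta2+\frac{\ell\Delta k}m,\qquad\text{so}\qquad k=\Omega\Big(\frac{n^{1-\beta}}{\Delta^2\log n}\Big).$$
The strict inequality in (3) absorbs the constant and the logarithm. ∎

### C.8 Proof of Theorem 8

Let $m=\lfloor(\Delta+1)\sqrt n/2\rfloor+1$ and $k=\lfloor n/(2m)\rfloor$. It suffices to prove $\rho_\delta>k$, since then $\rho_\delta>n/(2m)\ge\sqrt n/(2(\Delta+1))$. We may assume $k\ge1$.

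Distribute the points among $2m$ tiny clusters, each with at least $k$ points. For $1\le i,j\le m$, cluster $A_i$ lies on the $x$-axis near $(i,0,0)$. Cluster $B_j$ lies on the line $\{(0,y,1)\}$ near $(0,j,1)$.

**Queries.** Fix $\alpha,\beta\in(0,1/4)$ with $1,\alpha,\beta$ linearly independent over $\mathbb Q$. Given $(i,j)$, choose $z$ so that $(i+\alpha,j+\beta,z)$ is equidistant from the centers of $A_i$ and $B_j$. The squared distances to the centers of $A_{i+t}$ and $B_{j+t}$ are larger by $t^2-2t\alpha$ and $t^2-2t\beta$, respectively. For $t\ne0$, these numbers are positive and all distinct.

Perturb $z$ slightly in each direction, and take the clusters small enough for all $(i,j)$. This gives two generic queries. One ranks $A_i$ first and $B_j$ second, and the other ranks $B_j$ first and $A_i$ second. They order all other points identically.

**Counting.** Suppose $\rho_\delta\le k$. Since $\delta>1/2$, some start succeeds for both queries. Write $N[p]$ for $p$ together with its out-neighbors. The two walks agree up to the first node $p$ for which $N[p]$ meets $A_i\cup B_j$.

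Suppose $N[p]$ meets only $A_i$. The walk that must end in $B_j$ is then in $A_i$ at $p$ or one move later, and it stays in $A_i\cup B_j$ afterward. So it uses an edge from $A_i$ to $B_j$. The case where $N[p]$ meets only $B_j$ is symmetric.

In every case, some closed out-neighborhood meets both $A_i$ and $B_j$. One such neighborhood serves at most $(\Delta+1)^2/4$ pairs $(i,j)$. Thus $m^2\le n(\Delta+1)^2/4$, contradicting the choice of $m$. ∎

### C.9 Proof of Theorem 9

Let $m=\lfloor n/k\rfloor$. Place the points on the parabola $(x,x^2)$, in $m$ clusters of at least $k$ points. Cluster $i$ has $x\in[4^i,4^i+\lambda]$, where $0<\lambda\le1/3$ is small.

For $\tau=4^i$, let $q_i=(-\tau^3,(1+3\tau^2)/2)$. Then
$$\|(x,x^2)-q_i\|^2-\|q_i\|^2=g(x):=x(x-\tau)^2(x+2\tau),$$
$$g'(x)=2(x-\tau)(2x^2+2\tau x-\tau^2).$$
The function $g$ is strictly increasing on $[0,\tau/3]$ and on $[\tau,\infty)$, and $g(\tau/3)<g(4\tau)$. So $q_i$ orders the points outside cluster $i$ by increasing $x$.

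Moreover, $g(\tau)=0$, and $g$ is positive at every other positive argument. For small $\lambda$, each $q_i$ is therefore generic, and its $k$ nearest points lie in cluster $i$.

Fix the algorithm's random choices, and run it with all comparisons answered by increasing $x$. Its first $t$ touched points meet at most $t$ clusters. If cluster $i$ is not among them, the run on $q_i$ touches the same first $t$ points and fails. Averaging over $i$ and the random choices gives $\delta\le t/m$. ∎
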